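# ON THE LINEAR GLOBALIZATION PROPERTY OF CONVEX SURFACES

Claude

*Autonomous unpublished manuscript*

Let $(X,\|\cdot\|)$ be a real Banach space and let $A\subset X$ be non-empty and closed. All functions below are real-valued, and affine functions are assumed continuous. For an affine function $d$ we write $\|d\|$ for the norm of its linear part.

A function $f$ on $A$ is *locally convex* if every point has a neighbourhood in $A$ on which $f$ is a supremum of affine functions. A functional $\phi\in X^*$ is a *local subgradient* of $f$ at $x_0\in A$ if

$$f(x)-f(x_0)\ge \phi(x-x_0) \tag{1}$$

for all $x\in A$ close to $x_0$. It is a *global subgradient* if (1) holds throughout $A$.

We call $f$ *admissible* if it is locally convex and has a local subgradient at every point. An admissible function is lower semicontinuous, and it is convex on each convex subset of $A$. A function is admissible whenever it agrees, near each point of $A$, with a continuous convex function defined on a ball about that point.

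Following Rolewicz [3], [4], we say that $A$ has

- the *linear globalization property* if every admissible function on $A$ has a global subgradient at every point;
- the *bounded linear globalization property* if this holds for every admissible function having an affine minorant on $A$.

---

2020 *Mathematics Subject Classification*: 52A41, 46B20, 49J52.

*Key words and phrases*: globalization property, local subgradient, convex surface, strongly exposed point.

---

A *convex body* is a closed convex set $C\ne X$ with non-empty interior, and its boundary $S=\operatorname{Fr}C$ is a *convex surface*. The body is *strictly convex* if $S$ contains no non-degenerate segment. A *slab* is a body bounded by two parallel hyperplanes.

A point $x_0$ of a set $Q$ is *exposed* if some affine function $d$ vanishes at $x_0$ and is positive on $Q\setminus\{x_0\}$. It is *strongly exposed* if $d$ can be chosen so that, in addition, $x_n\in Q$ and $d(x_n)\to0$ imply $x_n\to x_0$.

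Proposition 2 of [4] asserts that every bounded convex surface has the bounded linear globalization property. Rolewicz asks there whether such a surface always has the linear globalization property. He also asks whether the unit sphere of $R^3$ with an open octant removed has the latter property. Related comparisons of local and global convexity on non-convex sets are made in [7], and convex extensions from a convex surface are studied in [1].

The assertion of [4] turns out to need a restriction on the body, and we determine the exact one. Our main result, Theorem 7, says the following. *Let $\dim X\ge3$ and let $C$ be a convex body, bounded or not, other than a half-space. Then $\operatorname{Fr}C$ has the bounded linear globalization property if and only if all its points are strongly exposed points of $C$. It has the linear globalization property if and only if $C$ is compact and strictly convex.* Thus the first question has a negative answer for every bounded body in every infinite-dimensional space. The second has a positive answer (Example 4). Proposition 10 completes the classification in the plane.

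We begin with a Lipschitz function on a circular cylinder.

**EXAMPLE 1.** Let $S$ be the boundary of $C=\{(x,y,z)\in R^3:|x|\le1,\ y^2+z^2\le1\}$, and put

$$u=|y|x^2-|y|^{3/2},\qquad f=\max\{-2x,\ 4x-2,\ u\}.$$

The function $f$ is Lipschitz on $S$. It equals $2$ on both bases and is convex along each generator, so it is convex on every face of $C$ contained in $S$. A continuous function on the boundary of a compact convex body with this property extends to a continuous convex function on the body [1, Theorem 1.1]. Hence $f$ is a supremum of affine functions on $S$.

At a point where $f$ equals $-2x$ or $4x-2$, that function provides a subgradient. At any other point we have $|x|<1$ and $f=u$ nearby. If $y=0$ at such a point, then $x>0$, so $u\ge0$ nearby and $0$ is a local subgradient. If $y\ne0$, then $u_{xx}>0$, so for large $M$ the function $u+M(y^2+z^2-1)$ has a positive definite Hessian there. Its gradient is a local subgradient. Thus $f$ is admissible.

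Suppose that $(\alpha,\beta,\gamma)$ is a global subgradient at $(1/4,0,1)$. Since $f(x,0,1)=0$ for $0\le x\le1/2$, we have $\alpha=0$. Averaging (1) over the two points $(t,\pm t^2,\sqrt{1-t^4})$ gives

$$\gamma\big(\sqrt{1-t^4}-1\big)\le t^4-t^3$$

for all small $t>0$, which is impossible.

Consequently, Proposition 2 and Corollary 3 of [4] are false as stated. The proof given there requires, at each point $x_0$, a local subgradient $\phi$ with $\phi(x_0)\le f(x_0)-\inf f$, and such a subgradient need not exist. Proposition 11 gives an additional assumption on $f$ under which that proof can be repaired.

Our sufficient condition rests on a familiar device, used for subgradients with a quadratic term in [2, Proposition 8.46] and [5, Proposition 3.5].

**PROPOSITION 2.** *Let $f$ have an affine minorant on $A$ and a local subgradient at $x_0\in A$. Suppose either that $x_0$ is a strongly exposed point of a convex set $Q\supset A$, or that $A$ is bounded and $x_0$ is a strongly exposed point of $A$. Then $f$ has a global subgradient at $x_0$.*

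**Proof.** Let (1) hold for $\|x-x_0\|<r$, and let $d$ strongly expose $x_0$. Put $A_r=\{x\in A:\|x-x_0\|\ge r\}$. There is $c>0$ such that $d(x)\ge c\|x-x_0\|$ on $A_r$. In the second case this is immediate. In the first case, use the positive lower bound for $d$ at the points $x_0+r(x-x_0)/\|x-x_0\|$ of $Q$.

The affine minorant gives $M\ge0$ such that

$$f(x)-f(x_0)-\phi(x-x_0)\ge-M\|x-x_0\|\qquad(x\in A_r).$$

Therefore $f(x)-f(x_0)\ge\phi(x-x_0)-(M/c)\,d(x)$ on all of $A$. ■

The next result applies in particular to every closed subset of a strictly convex surface.

**PROPOSITION 3.** *Suppose that every point of the closed set $A$ is an exposed point of $A$.*

(a) *$A$ has the linear globalization property if and only if it is compact.*

(b) *If $A$ has the bounded linear globalization property, then every point of $A$ is a strongly exposed point of $A$. The converse holds when $A$ is bounded.*

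**Proof.** Let $T\subset A$ have no accumulation point, and let $f$ be negative on $T$ and zero on $A\setminus T$. We first check that $f$ is admissible. Every point is a local minimum of $f$, so $0$ is a local subgradient everywhere. Near a point outside $T$ the function vanishes. For $a\in T$, take a neighbourhood $U$ in $A$ with $U\cap T=\{a\}$. If $d_x$ exposes $x$, then on $U$ the function $f$ is the supremum of the constant $f(a)$ and the affine functions $f(a)\,d_x/d_x(a)$, $x\in U\setminus\{a\}$.

(a) If $A$ is compact, exposed points are strongly exposed and admissible functions are bounded below, so Proposition 2 applies. Otherwise take distinct points $a_n\in A$ with no convergent subsequence. Put $f(a_n)=-n(1+\|a_n\|)$ and $f=0$ elsewhere. This admissible function has no affine minorant, and hence no global subgradient at any point.

(b) The converse follows from Proposition 2. Suppose that $x_0\in A$ is not strongly exposed. Let $N$ be the cone of affine functions that vanish at $x_0$ and are non-negative on $A$, and define $A_r$ as above. There is $r>0$ such that

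$$\inf_{A_r}d=0\quad\text{for every } d\in N. \tag{2}$$

Otherwise we could choose $d_k\in N$ with $\|d_k\|\le2^{-k}$ and $\inf_{A_{1/k}}d_k>0$, and $\sum_kd_k$ would strongly expose $x_0$.

Let $e\in N$ expose $x_0$. Identify the elements of $N$ with their linear parts, so that $N_k=\{d\in N:\|d\|\le k\}$ is weak\* compact. For $d\in N_k$, condition (2) applied to $d+e$ gives $a\in A_r$ with $e(a)<1/k$ and $d(a)<1/k$. For fixed $a$, the last inequality defines a weak\* open set of functions $d$. Hence there is a finite set $T_k\subset A_r$ such that $e<1/k$ on $T_k$ and

$$\min_{T_k}d<1/k\quad\text{for every } d\in N_k. \tag{3}$$

The set $T=\bigcup_kT_k$ has no accumulation point, since such a point would be a zero of $e$ in $A_r$. The function $f$ equal to $-1$ on $T$ and to $0$ elsewhere is therefore admissible and bounded. If $\phi$ were a global subgradient at $x_0$, then $d(x)=-\phi(x-x_0)$ would belong to $N$ and satisfy $d\ge1$ on $T$. This contradicts (3). ■

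**EXAMPLE 4.** By Proposition 3(a), every non-empty closed subset of the Euclidean sphere in $R^n$ has the linear globalization property. This includes the set

$$\{(x,y,z):x^2+y^2+z^2=1,\ \min\{x,y,z\}\le0\}$$

left undecided in [4].

The unit sphere of $\ell_2$ does not have this property, even for smooth functions. Take a $C^\infty$ function $\theta$ vanishing on $(-\infty,1/2]$ with $\theta(1)=1$, and put $f(x)=-\sum_n n\,\theta(x_n)$. Locally $f$ depends smoothly on finitely many coordinates, so $f+M(\|x\|^2-1)$ is convex near any given point for large $M$. Thus $f$ is admissible on the sphere. It takes the value $-n$ at the $n$th unit vector, so it has no global subgradient.

When a surface contains segments, admissible functions must be convex along them, and values can no longer be lowered at isolated points. The following lemma provides a substitute. Suprema of functions that become steeper and steeper across a boundary also occur in examples of convex functions without convex extensions, such as [6, Example 3.1]. The difficulty here is to retain a local subgradient at every point of an arbitrary surface.

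**LEMMA 5.** *Let $C$ be a convex body with boundary $S$, let $I=[y,z]\subset S$, and let $\sigma$ be an affine function with $\sigma(y)=0<\sigma(z)$. Suppose that $b_n\in S$, $b_n\to y$ and $(b_n+z)/2\in\operatorname{Int}C$ for all $n$. Put $x_0=(y+z)/2$. Then there is a continuous convex function $f$ on $C$ such that*

(i) *the restriction of $f$ to $S$ is admissible;*

(ii) *$f\ge-\sigma$ on $C$, $f(b_n)=-\sigma(b_n)$ for all $n$, and $f=0$ on $I$;*

(iii) *$\limsup_{t\downarrow0}t^{-1}f(x_0+t(x-x_0))\le0$ for every $x\in C$.*

**Proof.** Let $D$ be the set of affine functions $d$ with $\|d\|=1$ and $d\ge0$ on $C$. Every point of $S$ is a zero of some $d\in D$. If $C$ contains a ball of radius $\kappa$, then every $d\in D$ is at least $\kappa$ at its centre. Thus, for $x\in C$, there are two possibilities:

(A) $(x+z)/2\in S$, and some $d\in D$ vanishes at both $x$ and $z$;

(B) $(x+z)/2\in\operatorname{Int}C$, and $\inf_{d\in D}\,(d(x)+d(z))>0$.

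Put $\rho(x)=\operatorname{dist}(x,I)$. Since $\rho(b_n)\to0$ and $\sigma(b_n)\to0$, for each $m\ge1$ there is $N_m$ such that

$$\frac1m\Big(\max\{\rho(b_n),\sigma(b_n)\}-\frac1m\Big)\le-\sigma(b_n)\qquad(n>N_m). \tag{4}$$

By (B), we can choose numbers $\tau_m$ strictly decreasing to $0$ such that $d(b_n)+d(z)\ge2\tau_m$ for all $d\in D$ and $n\le N_m$. Define

$$D_0=\{d\in D:d(z)=0\},\qquad D_m=\{d\in D:\tau_{m+1}<d(z)\le\tau_m\}\quad(m\ge1).$$

These sets are non-empty, because a positive constant may be added to an element of $D_0$. The functions $\delta_m=\inf_{d\in D_m}d$, $m\ge0$, are concave and $1$-Lipschitz on $X$, and non-negative on $C$. For $m\ge1$ they satisfy

$$\delta_m(z)\ge\tau_{m+1},\qquad \min\{\delta_0(b_n),\delta_m(b_n)\}\ge\tau_m\quad(n\le N_m). \tag{5}$$

Consider the continuous convex functions on $X$

$$g_m=\frac1m\Big(\sigma-\frac1m\Big)-M_m\delta_m,\qquad h_m=\frac1m\Big(\rho-\frac1m\Big)-M_m\delta_0.$$

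By (5), we can take $M_m\ge m$ so large that $g_m(z)<0$ and

$$g_m(b_n)\le-\sigma(b_n),\qquad h_m(b_n)\le-\sigma(b_n) \tag{6}$$

for $n\le N_m$. By (4), the inequalities (6) then hold for all $n$. Since also $g_m(y)<0$ and $\rho=0$ on $I$, we have, with $w=|\sigma|+\rho$,

$$g_m,h_m<0\ \text{ on } I,\qquad g_m,h_m\le w/m\ \text{ on } C. \tag{7}$$

On $C$ put

$$f=\sup\{-\sigma,\ g_1,h_1,\ g_2,h_2,\dots\}.$$

By (7), $f$ is finite. It is a supremum of affine functions, so it is convex, lower semicontinuous and locally convex. If $x\in C$ and $\delta_0(x)=0$, then $h_m(x)=(\rho(x)-1/m)/m$ for all $m$. Hence

$$\delta_0(x)=0\ \Longrightarrow\ f(x)\ge0,\ \text{ with strict inequality if } x\notin I. \tag{8}$$

Alternative (A) holds at every point of $I$, so (6), (7) and (8) give (ii).

*Points outside $I$.* Let $x\in C\setminus I$. We show that near $x$ only finitely many terms matter in the supremum.

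In case (A) we have $f(x)>0$ by (8). Then $f>f(x)/2$ on a bounded neighbourhood of $x$ in $C$. By (7), the functions $g_m,h_m$ are smaller than $f(x)/2$ there for all large $m$.

In case (B), choose $\kappa>0$ with $d(x)+d(z)\ge3\kappa$ for all $d\in D$. If $\tau_m\le\kappa$ and $\|x'-x\|\le\kappa$, then $\delta_0(x')\ge\kappa$ and $\delta_m(x')\ge\kappa$. Therefore

$$g_m(x'),\ h_m(x')\le w(x')/m-m\kappa,$$

and the right-hand side tends to $-\infty$ uniformly in $x'$.

In both cases $f$ agrees near $x$ with a maximum of finitely many continuous convex functions on $X$. So it is continuous at $x$ and has a local subgradient there.

*Points of $I$.* Let $x\in I$. For every $k$ we have on $C$

$$f\le\max\{-\sigma,\ g_1,h_1,\dots,g_k,h_k,\ w/k\}.$$

The right-hand side is continuous and equals $w(x)/k$ at $x$. Thus $f$ is upper semicontinuous at $x$, and hence continuous there.

At $x=y$, the linear part of $-\sigma$ is a subgradient by (ii). Now let $x=(1-\beta)y+\beta z$ with $0<\beta\le1$. Choose $k$ with $\sigma(x)>1/k$, and then $0<\varepsilon\le\beta\tau_k$ such that $\sigma>1/k$ on the open ball of radius $\varepsilon$ about $x$. Let $x'\in S$ lie in this ball, and take $d\in D$ with $d(x')=0$. Then

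$$\beta\, d(z)\le d(x)\le\|x-x'\|<\beta\tau_k.$$

If $d(z)=0$, then $f(x')\ge0$ by (8). Otherwise $d\in D_m$ for some $m\ge k$, so $\delta_m(x')=0$ and $f(x')\ge g_m(x')>0$. Hence $0$ is a local subgradient at $x$ of the restriction of $f$ to $S$. This proves (i).

Finally, fix $x\in C$ and $k$, and put $x_t=x_0+t(x-x_0)$ for $0<t<1$. The functions $-\sigma,g_1,h_1,\dots,g_k,h_k$ are negative at $x_0$, and therefore at $x_t$ for small $t$. For $m>k$, convexity and (7) give $g_m(x_t),h_m(x_t)\le t\,w(x)/k$. So the upper limit in (iii) is at most $w(x)/k$ for every $k$. ■

**PROPOSITION 6.** *Let $\dim X\ge3$, and let $C$ be a convex body that is not strictly convex and is neither a half-space nor a slab. Then there is a non-negative continuous convex function on $C$ whose restriction to $S=\operatorname{Fr}C$ is admissible but has no global subgradient at some point of $S$.*

**Proof.** We may assume that $0\in\operatorname{Int}C$. We first find a three-dimensional subspace $Y$ such that $S\cap Y$ contains a non-degenerate segment and $C\cap Y$ contains no plane.

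If $C$ contains no line, take any $Y$ containing a non-degenerate segment of $S$. Suppose that $C$ contains a line with direction $v$, so that $S+Rv=S$. As $C$ is neither a half-space nor a slab, there are linearly independent $\phi_1,\phi_2\in X^*$ bounded above on $C$. Both vanish at $v$. Let $Y$ be spanned by $v$ and vectors $e_1,e_2$ biorthogonal to $\phi_1,\phi_2$. Every line in $C\cap Y$ is parallel to $v$, and $S\cap Y$ is non-empty and hence contains a line.

The set $S\cap Y$ is the boundary of $C\cap Y$ in $Y$. Among the intersections of $C\cap Y$ with its supporting planes in $Y$, choose one, $F$, of largest dimension. Then $\dim F$ is $1$ or $2$, and $F$ is not a whole plane. Fix $z$ in the relative interior of $F$. We have

$$(b+z)/2\in\operatorname{Int}C\quad\text{for all } b\in(S\cap Y)\setminus F. \tag{9}$$

Otherwise a supporting plane at this midpoint would contain $b$ and $z$, and hence $F$. Since $F=C\cap\operatorname{aff}F$, its intersection with $C$ would have dimension greater than $\dim F$.

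Let $\Gamma$ be the set of points of $F$ lying in the closure of $(S\cap Y)\setminus F$. If $c\in F\setminus\Gamma$, continuity of the radial projection onto $S$ shows that the cone generated by $F$ is a neighbourhood of $c$ in $Y$. This forces $\dim F=2$, with $c$ in the relative interior of $F$. Thus $\Gamma=F$ when $\dim F=1$, and $\Gamma$ contains the relative boundary of $F$ when $\dim F=2$.

Next we find $y\in F$, points $c_n\in\Gamma$ and an affine function $\sigma$ such that

$$c_n\to y,\qquad \sigma(y)=0,\qquad \sigma(z)>0,\qquad \sigma(c_n)>0.$$

If $\dim F=1$, take any $y\in F\setminus\{z\}$, let $c_n\to y$ in the open segment $(y,z)$, and take any $\sigma$ with $\sigma(y)=0<\sigma(z)$.

If $\dim F=2$, let $y$ be a relative boundary point of $F$. Choose affine coordinates $(\xi,\eta)$ in the plane of $F$ with $y=(0,0)$, $z=(0,1)$ and $F\subset\{\eta\ge0\}$. For some $\varepsilon>0$ we have $(\varepsilon,1)\in F$. Let $c_n$ be the point of $F$ on the line $\xi=\varepsilon/n$ with least $\eta$. It is a relative boundary point of $F$, and $0\le\eta(c_n)\le1/n$. Take for $\sigma$ an affine extension of $\xi+\eta$ to $X$.

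Now choose $b_n\in(S\cap Y)\setminus F$ so close to $c_n$ that

$$\|b_n-c_n\|<\frac1n\min\{1,\sigma(b_n)\}. \tag{10}$$

By (9), Lemma 5 applies. Let $f$ be the function it provides, and suppose that $\phi$ is a global subgradient of $f|_S$ at $x_0=(y+z)/2$. Since $F\subset S$ is convex, (iii) gives $\phi(x-x_0)\le0$ for all $x\in F$. As $x_0$ lies in the relative interior of $F$, it follows that $\phi$ is constant on $F$. By (ii) and (10),

$$-\sigma(b_n)=f(b_n)\ge\phi(b_n-x_0)=\phi(b_n-c_n)\ge-\frac{\|\phi\|}{n}\,\sigma(b_n).$$

Since $\sigma(b_n)>0$, this is false for $n>\|\phi\|$. The function $f+\sigma$ has all the required properties. ■

We can now prove the main result.

**THEOREM 7.** *Let $X$ be a Banach space with $\dim X\ge3$, and let $C\subset X$ be a convex body with boundary $S$.*

(a) *$S$ has the bounded linear globalization property if and only if either $C$ is a half-space or every point of $S$ is a strongly exposed point of $C$.*

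(b) *$S$ has the linear globalization property if and only if either $C$ is a half-space or $C$ is compact and strictly convex.*

**Proof.** On a hyperplane an admissible function is convex, so its local subgradients are global. In the remaining cases, sufficiency follows from Proposition 2 for (a) and from Proposition 3(a) for (b).

Suppose that $S$ has the bounded linear globalization property and that $C$ is not a half-space.

The body $C$ is not a slab. Indeed, let $S$ consist of parallel hyperplanes $H_1,H_2$, and let $\psi\in X^*$ be non-constant on them. The function equal to $|\psi|$ on $H_1$ and to $0$ on $H_2$ is admissible and non-negative. A global subgradient at a point of $H_1$ where $\psi>0$ would agree with $\psi$ on the directions of $H_1$. It would then be unbounded above on $H_2$, contrary to (1).

By Proposition 6, $C$ is strictly convex, so every point of $S$ is exposed. Let $x_0\in S$. By Proposition 3(b), some affine function $d$ strongly exposes $x_0$ in $S$. We show that it does so in $C$.

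For $x\in C$, take a line $L$ through $x$ on which $d$ is constant. The strictly convex body $C$ contains no line, so $L\cap C$ has an endpoint, which belongs to $S$. Hence $d(x)\ge0$. Thus $d\ge0$ on $C$, its zeros in $C$ lie in $S$, and $x_0$ is the only one. If $L\cap C$ were a half-line, the parallel half-line from $x_0$ would consist of zeros of $d$ in $C$. Therefore

$$x\in[a,b]\quad\text{for some } a,b\in S \text{ with } d(a)=d(b)=d(x). \tag{11}$$

It follows that $d$ strongly exposes $x_0$ in $C$, which proves (a).

If $S$ has the linear globalization property and $C$ is not a half-space, all of the above applies. Moreover, $S$ is compact by Proposition 3(a). Then $C$ is compact by (11), which proves (b). ■

**COROLLARY 8.** *Let $C$ be a bounded convex body in $X$. If $X$ is infinite-dimensional, then $\operatorname{Fr}C$ does not have the linear globalization property. If $3\le\dim X<\infty$, then each of the two globalization properties of $\operatorname{Fr}C$ is equivalent to strict convexity of $C$, and this remains so when only continuous functions are admitted.*

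**Proof.** A convex body can be compact only in finite dimensions, so the first statement follows from Theorem 7(b). For the second, use Theorem 7(b) when $C$ is strictly convex and Proposition 6 when it is not. ■

For example, the surface of a polytope of dimension at least three has neither property, and the same holds for the unit spheres of $c_0$, $\ell_1$ and $C[0,1]$. The unit spheres of $L_p[0,1]$, $1<p<\infty$, have the bounded property only.

For bounded sets that separate the space, convexity need not be assumed. The reduction follows the idea of [4, Corollary 7].

**COROLLARY 9.** *Let $\dim X\ge3$, and let $A$ be a bounded closed set with disconnected complement. Then $A$ has the bounded linear globalization property if and only if it is the boundary of a convex body all of whose boundary points are strongly exposed. It has the linear globalization property if and only if it is the boundary of a compact strictly convex body.*

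**Proof.** By Theorem 7, it suffices to show that if $A$ has the bounded property, then it is the boundary of a bounded convex body. We use [4, Proposition 5]: the bounded property fails for a closed set $A$ if there are $p\notin A$, $v\in X$ and $t_1<0<t_2<t_3$ with $p+t_iv\in A$ for $i=1,2,3$.

The exterior of a ball is connected, so $X\setminus A$ has a bounded component $G$. This component is open and $\operatorname{Fr}G\subset A$. A line through $p\in G$ meets $\operatorname{Fr}G$ on both sides of $p$. By the quoted result, it meets $A$ in exactly two points, and hence it meets $G$ in the open segment between them. Thus $G$ is convex and $A=\operatorname{Fr}G$. ■

In the plane the answer is different, since only the behaviour at infinity matters.

**PROPOSITION 10.** *Let $\dim X=2$, and let $S$ be the boundary of a convex body $C$. Consider the following conditions:*

(P1) *if $S$ contains a half-line $H$ with unit direction $v$, then there is no sequence $a_n\in S\setminus H$ with $\|a_n\|\to\infty$ and $a_n/\|a_n\|\to v$;*

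(P2) *$S$ is the union of a compact set and finitely many half-lines.*

*Then $S$ has the bounded linear globalization property if and only if* (P1) *holds, and it has the linear globalization property if and only if both* (P1) *and* (P2) *hold. In particular, it has both properties when $C$ is bounded.*

**Proof.** Suppose that (P1) fails for $H=\{b+tv:t\ge0\}$ and a sequence $a_n$. Put $f(b+tv)=\max\{0,t-2\}$ on $H$ and $f=0$ on $S\setminus H$. This function is admissible and non-negative. A global subgradient $\phi$ at $b+3v$ would satisfy $\phi(v)=1$. Then $\phi(a_n)\to\infty$, contrary to (1).

Now assume (P1), and let $f$ be admissible with

$$f(x)\ge-c(1+\|x\|)\qquad(x\in S) \tag{12}$$

for some $c>0$. Fix $x_0\in S$. After subtracting an affine function, we may suppose that $f(x_0)=0$ and $f\ge0$ near $x_0$. Let $d$ be a non-constant affine function with $d(x_0)=0$ and $d\ge0$ on $C$, and put $E=C\cap\{d=0\}$. By convexity, $f\ge0$ on $E$. We claim that $f\ge-Md$ on $S$ for some $M$, which gives a global subgradient at $x_0$.

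If not, there are $a_n\in S\setminus E$ with $f(a_n)<-n\,d(a_n)$. By (12), $d(a_n)\le c(1+\|a_n\|)/n$. If along a subsequence $\|a_n\|\to\infty$ and $a_n/\|a_n\|\to v$, then the half-line from $x_0$ in direction $v$ lies in $E$, contrary to (P1). So we may assume that $a_n\to y\in E$. Since $f(a_n)<0$, we have $y\ne x_0$, and $f(y)\le0$ by lower semicontinuity. Hence $f=0$ on $[x_0,y]$.

Choose affine coordinates $(\xi,\eta)$ with $y=(0,0)$, $x_0=(-1,0)$ and $(0,1)\in\operatorname{Int}C$. Then $\eta$ is a positive multiple of $d$. Points near $y$ with $\xi\le0<\eta$ are interior to $C$, so $\xi(a_n)>0$ for large $n$. A local subgradient $\alpha\xi+\beta\eta$ at $y$ has $\alpha\ge0$, because $f=0$ on $[x_0,y]$. Thus $f(a_n)\ge\beta\eta(a_n)$ for large $n$, contrary to the choice of $a_n$. This proves the first equivalence.

Under (P2), every admissible function satisfies (12), since it is bounded below on compact sets and convex on half-lines, with a subgradient at their endpoints. So (P1) and (P2) imply the linear globalization property.

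It remains to treat the case where (P1) holds and (P2) fails. Then $C$ is unbounded and is not a slab, so $S$ is homeomorphic to a line. Assume $0\in S$ and put $Q_n=\{x\in S:\|x\|\le n\}$. Let $\delta_n$ be the minimum of the compact family of affine functions $d$ such that $\|d\|=1$, $d\ge0$ on $C$, and $d$ has a zero in $Q_n$. Then $\delta_n$ is continuous and concave, non-negative on $C$, and zero on $Q_n$.

If $\delta_n$ vanished on $S$, every point of $S$ would be joined to $Q_n$ by a segment in $S$. The two parts of $S$ outside a compact arc containing $Q_n$ would then be half-lines, giving (P2). So there are $a_n\in S$ and $M_n>0$ with $M_n\delta_n(a_n)\ge n(1+\|a_n\|)$. On each bounded part of $S$, the series $f=-\sum_nM_n\delta_n$ has only finitely many non-zero terms. Thus $f$ is admissible. It has no affine minorant, and hence no global subgradient. ■

The homogeneous extension used in [4] does work for every bounded body if more is required of the function.

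**PROPOSITION 11.** *Let $S$ be the boundary of a bounded convex body $C$ in a Banach space, and let $f$ be bounded below on $S$. Suppose that there is a constant $L$ such that, near each point of $S$, the function $f$ agrees with an $L$-Lipschitz convex function defined on a ball about that point. Then $f$ has a global subgradient at every point of $S$.*

**Proof.** Assume that $0\in\operatorname{Int}C$, and let $p$ be the Minkowski functional of $C$. After adding a constant, we have $f(x)>L\|x\|$ on $S$. Put $P(0)=0$ and $P(x)=p(x)f(x/p(x))$ for $x\ne0$.

Near a point $x_1\ne0$ we have $P(x)=G(x,p(x))$, where $G(x,t)=t\,g(x/t)$ and $g$ is one of the given local extensions. The function $G$ is continuous and convex near $(x_1,p(x_1))$. It is increasing in $t$ there, since its one-sided derivatives in $t$ are at least $g(x/t)-L\|x/t\|>0$. Thus $P$ is continuous and convex near $x_1$, and so it is convex on every line missing $0$. It is convex on lines through $0$ because it is non-negative and positively homogeneous. Hence $P$ is a convex extension of $f$ to $X$, continuous at each point of $S$. Its subgradients at these points are global subgradients of $f$. ■

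The functions used in the proof of Proposition 3 are only lower semicontinuous. We do not know whether Theorem 7 remains true for strictly convex bodies in infinite-dimensional spaces when only continuous functions are admitted.
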